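\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{Convexity cones of correlation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The convexity cone of a covariance model, introduced by Am\'endola and Zwiernik, consists of the data for which the Gaussian log-likelihood is concave on the whole model. We study it for the model of all $n\times n$ correlation matrices. The cone contains every positive definite $S$ with $\eps^TS^{-1}\eps\le 4$ for all sign vectors $\eps$, and this criterion is exact when $S$ is block diagonal with two equal blocks. The smallest trace in the cone is $\lfloor n^2/4\rfloor$, so for $n\ge5$ a sample from the model gives a concave log-likelihood with exponentially small probability. We also show that membership in the cone is coNP-hard, and that for $n\ge 20$ the cone has no semidefinite representation of any size.
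\end{abstract}

\section{Introduction}

When the variances of a Gaussian vector are known, maximum likelihood estimation becomes an optimization problem over correlation matrices. For a positive definite sample covariance matrix $S$ one minimizes the \emph{entropy loss}
$$
I(S\|\Sigma)\;=\;\tr(S\Sigma^{-1})-\log\det(S\Sigma^{-1})-n,
$$
which is the negative log-likelihood up to constants. Already for $n=2$ this function can have several critical points \cite{SWY}. Zwiernik, Uhler and Richards \cite[Proposition~3.1]{ZUR} showed that it is convex on the region where $2S-\Sigma$ is positive definite.

Am\'endola and Zwiernik \cite{AZ} observed that for some data the loss is convex on an entire correlation model, and they called the set of these data the \emph{convexity cone}. They determined it for $n=2$, where it is bounded by a sextic and contains most data of statistical interest. For general $n$ they proved that it contains $tI_n$ whenever $t\ge n/2$. In \cite[Section~6]{AZ} they asked for a description of the cone of the unrestricted correlation model, for a description in the case of one-dimensional models, and whether a model with a nonempty cone must be bounded. We are not aware of later work on these questions.

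In this paper we determine how far their results extend. For the unrestricted model we prove that the loss is convex whenever $\eps^TS^{-1}\eps\le4$ for all $\eps\in\{\pm1\}^n$ (Theorem~\ref{th:sign}). The criterion of \cite{ZUR} gives this statement with $2$ in place of $4$. Our constant is optimal, because the condition is also necessary when $S$ is block diagonal with two equal blocks. We then show that the exact threshold for $S=tI_n$ is $\lfloor n^2/4\rfloor/n$, and that every matrix in the cone has trace at least $\lfloor n^2/4\rfloor$ (Theorem~\ref{th:trace}). This tells us in which dimension the bivariate phenomenon ends. For large samples of independent standard normal variables, the probability that the loss is convex tends to $1$ if $n\le3$, to $1/14$ if $n=4$, and to $0$ if $n\ge5$ (Theorem~\ref{th:prob}).

The explicit description for $n=2$ also meets obstructions in higher dimensions. Deciding membership in the cone is coNP-hard, and it is NP-hard to approximate the least multiple of $S$ in the cone within any constant factor below $\pi/2$ (Theorem~\ref{th:hard}). Detecting convexity is known to be hard for polynomials \cite{AOPT,AH}, and the reduction in \cite{AH} also passes through maximizing a quadratic form over the cube. Our second obstruction is unconditional: for $n\ge20$ the convexity cone is not a spectrahedral shadow (Theorem~\ref{th:shadow}). The first convex semialgebraic sets with this property were found by Scheiderer \cite{Sch}. We obtain ours by degenerating the convexity cone to the copositive cone, for which the property is due to Bodirsky, Kummer and Thom \cite{BKT}. One-dimensional correlation models behave differently. Their cones are spectrahedral shadows, and their worst threshold for $S=tI_n$ is asymptotic to $(n/54)^{1/3}$ (Theorem~\ref{th:onedim}).

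Section~\ref{sec:tests} describes the cone by linear inequalities that include the limits at singular correlation matrices. Section~\ref{sec:sign} proves the sign vector criterion. In Section~\ref{sec:trace} we find the smallest trace and draw the statistical consequences. Section~\ref{sec:complexity} contains the two complexity lower bounds, and Section~\ref{sec:onedim} treats one-dimensional models. In Section~\ref{sec:further} we answer the boundedness question and list some problems that remain.

\section{The inequalities of the convexity cone}\label{sec:tests}

We follow the notation of \cite{AZ} and assume $n\ge2$. Thus $\S^n$ is the space of symmetric matrices, $\S^n_+$ is the open cone of positive definite matrices, and $\S^n_0$ is the subspace of matrices with zero diagonal. We write $\ip{A}{B}=\tr(A^TB)$, $\|A\|^2=\ip AA$, $K=\Sigma^{-1}$ and $W=S^{-1}$. For an affine model $M=(A+\cL)\cap\S^n_+$, its convexity cone is
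$$
C(M)\;=\;\{S\in\S^n_+:\ I(S\|\cdot)\text{ is convex on }M\}.
$$
Linear correlation models have $A=I_n$ and $\cL\subseteq\S^n_0$. We denote by $C_n$ the cone of the unrestricted model $\cL=\S^n_0$. It is contained in the cone of every linear correlation model.

The second derivative of the loss in the direction $U$ is
\begin{equation}\label{eq:hess}
\nabla_U\nabla_U I(S\|\Sigma)\;=\;2\ip{S}{KUKUK}-\tr(KUKU).
\end{equation}
Each pair $(\Sigma,U)$ therefore imposes a linear inequality on $S$. The following parametrization of these inequalities remains valid as $\Sigma$ becomes singular.

\begin{dfn}
A \emph{test triple} $(V,B,Y)$ consists of real $n\times n$ matrices such that
\begin{enumerate}
\item[(i)] the rows of $V$ are unit vectors,
\item[(ii)] $B=\diag(\beta_1,\dots,\beta_n)$ satisfies $\|B\|=1$ and $VBV^T\in\S^n_0$,
\item[(iii)] $V^TY=B$.
\end{enumerate}
Let $\cP$ be the set of all matrices $YY^T$ that arise from test triples. For $S\in\S^n_+$ put
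$$
\varphi(S)\;=\;\min_{P\in\cP}\,2\ip SP.
$$
\end{dfn}

When we specify fewer than $n$ columns, the others are zero. The set $\cP$ is closed and consists of nonzero positive semidefinite (PSD) matrices. Hence the minimum is attained, and $\varphi$ is positive, concave and homogeneous of degree one.

\begin{prop}\label{prop:tests}
We have $C_n=\{S\in\S^n_+:\varphi(S)\ge1\}$. In particular, $tS\in C_n$ if and only if $t\ge1/\varphi(S)$.
\end{prop}

\begin{proof}
Let $\Sigma$ be a correlation matrix and let $0\neq U\in\S^n_0$. Simultaneous diagonalization gives $\Sigma=VV^T$ and $U=VBV^T$ with $B$ diagonal. Scale $U$ so that $\|B\|=1$ and put $Y=V^{-T}B$. Then $(V,B,Y)$ is a test triple and \eqref{eq:hess} equals $2\ip S{YY^T}-1$. So $\varphi(S)\ge1$ implies $S\in C_n$.

Conversely, let $S\in C_n$ and let $(V,B,Y)$ be any test triple. Put $U=VBV^T$, $\Sigma_\delta=VV^T+\delta S$ and $K_\delta=\Sigma_\delta^{-1}$, where $\delta\downarrow0$. There are diagonal matrices $D_\delta\to I_n$ such that $D_\delta\Sigma_\delta D_\delta$ is a correlation matrix. Evaluate \eqref{eq:hess} at this matrix in the direction $D_\delta UD_\delta$. Since $D_\delta^{-1}SD_\delta^{-1}\preceq(1+o(1))S$, we obtain
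\begin{equation}\label{eq:delta}
2(1+o(1))\ip S{K_\delta UK_\delta UK_\delta}\;\ge\;\tr(K_\delta UK_\delta U).
\end{equation}
Let $G=V^TWV$, with pseudoinverse $G^+$. The identity $K_\delta V=WV(G+\delta I_n)^{-1}$ gives
$$
V^TK_\delta V\to GG^+,\qquad V^TK_\delta SK_\delta V\to G^+.
$$
By (iii) we have $GG^+B=B$. Hence the right side of \eqref{eq:delta} tends to $1$, and the left side tends to $2\tr(BG^+B)=2\tr(Y^TVG^+V^TY)$. Finally, $VG^+V^T\preceq S$, because $W^{1/2}VG^+V^TW^{1/2}$ is an orthogonal projection. Thus $2\ip S{YY^T}\ge1$.
\end{proof}

\begin{exa}\label{ex:edge}
Let $\eps,\eps'\in\{\pm1\}^n$ be linearly independent. Put
$$
V=\tfrac1{\sqrt2}(\eps,\eps'),\qquad B=\tfrac1{\sqrt2}\diag(1,-1),\qquad Y=WVG^{-1}B,
$$
where $G=V^TWV$ has size $2\times2$. This test triple corresponds to the segment between $\eps\eps^T$ and $\eps'\eps'^T$. It shows that $\varphi(S)\le\tr(G^{-1})$.
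\end{exa}

We denote the columns of $V$ and $Y$ by $c_j$ and $y_j$. By (iii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\beta_j^2\;=\;(c_j^Ty_j)^2\;\le\;(c_j^TWc_j)(y_j^TSy_j).
\end{equation}
The matrix $YY^T$ is unchanged if we permute the columns or replace $(B,Y)$ by $(-B,-Y)$.

\begin{lemma}\label{lem:normal}
After these operations, the largest and smallest diagonal entries of $B$ are $\beta_1=\beta$ and $\beta_2=-\gamma$, with $\beta\ge\gamma>0$. Moreover, for all $i$,
\begin{equation}\label{eq:entries}
V_{ij}^2\le\frac{\gamma}{\gamma+\beta_j}\quad\text{if }\beta_j>0,\qquad\qquad V_{i2}^2\le\frac{\beta}{\beta+\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Each row satisfies $\sum_jV_{ij}^2=1$ and $\sum_j\beta_jV_{ij}^2=0$. Some $\beta_j$ is nonzero, and then $c_j\ne0$ by \eqref{eq:cs}. So $B$ has entries of both signs. The bounds follow from the identities $\sum_j(\gamma+\beta_j)V_{ij}^2=\gamma$ and $\sum_j(\beta-\beta_j)V_{ij}^2=\beta$, in which all terms are nonnegative.
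\end{proof}

\section{The sign vector criterion}\label{sec:sign}

For a PSD matrix $W$ define
$$
\mu(W)\;=\;\max_{\eps\in\{\pm1\}^n}\eps^TW\eps\;=\;\max_{x\in[-1,1]^n}x^TWx.
$$
Over the closure of the set of correlation matrices, $x^T\Sigma x$ is maximized at a matrix $\eps\eps^T$. Also, $\eps\eps^T\preceq2S$ is equivalent to $\eps^TW\eps\le2$. Hence the condition $\Sigma\preceq2S$ from \cite{ZUR} holds on the whole model exactly when $\mu(W)\le2$. We gain a factor of two by using that the directions $U$ have zero diagonal.

\begin{thm}\label{th:sign}
For every $S\in\S^n_+$ we have $\varphi(S)\ge4/\mu(W)$. In particular, if $\mu(W)\le4$, then the entropy loss is convex on every linear correlation model. If $S=S_0\oplus S_0$, then $\varphi(S)=4/\mu(W)$, so that $S\in C_n$ if and only if $\mu(W)\le4$.
\end{thm}

We need the rank three case of the positive semidefinite Grothendieck inequality; see \cite{Rietz,BOV}. We recall the standard proof.

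\begin{lemma}\label{lem:groth}
If the rows $z_i$ of $Z\in\RR^{n\times3}$ have norm at most one, then $\tr(Z^TWZ)\le\frac43\mu(W)$.
\end{lemma}

\begin{proof}
Let $g$ be uniform on the unit sphere of $\RR^3$ and put $x_i=\|z_i\|\,{\rm sign}(z_i^Tg)$. Then $x\in[-1,1]^n$, $\mathbb E\,xg^T=Z/2$ and $\mathbb E\,gg^T=I_3/3$. Therefore
\[
0\;\le\;\mathbb E\,(x-\tfrac32Zg)^TW(x-\tfrac32Zg)\;=\;\mathbb E\,x^TWx-\tfrac34\tr(Z^TWZ).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sign}]
By homogeneity we may assume that $\mu(W)=4$. Take a test triple as in Lemma~\ref{lem:normal} and put $\theta_j=c_j^TWc_j/4$. Then $\theta_j\le\max_iV_{ij}^2$, so the bounds \eqref{eq:entries} apply to $\theta_j$. If $\beta_j\ne0$, then \eqref{eq:cs} gives
$$
2y_j^TSy_j\;\ge\;\frac{\beta_j^2}{2\theta_j}\;\ge\;\beta_j^2(2-2\theta_j).
$$
Summing over $j$, we get
\begin{equation}\label{eq:Delta}
2\ip S{YY^T}-1\;\ge\;\Delta:=\sum_j\beta_j^2(1-2\theta_j).
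\end{equation}
Let $J=\{j\ge3:\theta_j>1/2\}$. If $J$ is empty, we keep only the first two terms and obtain
$$
\Delta\;\ge\;\beta^2\,\frac{\beta-\gamma}{\beta+\gamma}+\gamma^2\,\frac{\gamma-\beta}{\beta+\gamma}\;=\;(\beta-\gamma)^2\;\ge\;0.
$$
Suppose that $J$ is not empty. By \eqref{eq:entries}, each $j\in J$ has $\beta_j<\gamma$, and hence $\beta_j^2\le\gamma^2$. Also $\theta_1\le1/2$, $\beta_1^2\ge\gamma^2$ and $\beta_2^2=\gamma^2$. It follows that
$$
\Delta\;\ge\;\gamma^2\sum_{j\in J\cup\{1,2\}}(1-2\theta_j).
$$
This sum has at least three terms. By Lemma~\ref{lem:groth} any three of the $\theta_j$ add up to at most $4/3$, so their average over $J\cup\{1,2\}$ is at most $4/9$. Thus $\Delta>0$. This proves $\varphi(S)\ge1$.

Now let $S=S_0\oplus S_0$, and let the sign vector $\sigma$ attain $\mu(S_0^{-1})$. Both $\eps=(\sigma,\sigma)$ and $\eps'=(\sigma,-\sigma)$ attain $\mu(W)=4$, and $\eps^TW\eps'=0$. In Example~\ref{ex:edge} we then have $G=2I_2$, and so $\varphi(S)\le1$.
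\end{proof}

\begin{rem}\label{rem:equality}
Suppose that $\mu(W)=4$ and $2\ip S{YY^T}=1$. The proof shows that $\beta=\gamma$, that $\theta_1=\theta_2=1/2$, that \eqref{eq:cs} is an equality for all $j$, and that $y_j=0$ whenever $\beta_j=0$.
\end{rem}

\section{The smallest matrices in the cone}\label{sec:trace}

\subsection{The exact threshold}

Put $t_n=\lfloor n^2/4\rfloor/n$. The values for $n=2,3,4,5$ are $\frac12,\frac23,1,\frac65$.

\begin{thm}\label{th:trace}
For every $n\ge2$, the matrix $tI_n$ lies in $C_n$ if and only if $t\ge t_n$. Every $S\in C_n$ satisfies $\tr(S)\ge\lfloor n^2/4\rfloor$.
\end{thm}

For odd $n$ the threshold is below the value $n/4$ given by Theorem~\ref{th:sign}. The reason is that two sign vectors cannot be orthogonal, and the next lemma makes this quantitative.

\begin{lemma}\label{lem:parity}
Let $n\ge3$ be odd and put $\kappa=\frac12(1-n^{-2})$. For all nonzero $a,b\in[-1,1]^n$ and $r\ge1$,
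$$
\kappa\left(r^2(1+r)\frac n{\|a\|^2}+\Big(1+\frac1r\Big)\frac n{\|b\|^2}\right)\;\ge\;(r^2+1)\left(1-\frac{(a^Tb)^2}{n^2}\right).
$$
\end{lemma}

\begin{proof}
Let $\delta_1,\dots,\delta_{2n}\in[0,1]$ be the numbers $1-|a_i|$ and $1-|b_i|$, and let $\delta$ be their sum. Put
$$
\xi=2n-\|a\|^2-\|b\|^2=\sum_i(2\delta_i-\delta_i^2),\qquad\zeta=\min(1,\xi).
$$
We claim that $(a^Tb)^2\ge1-\zeta$. If $\delta\ge1$, this holds because $\xi\ge\delta$. If $\delta<1$, round $a$ and $b$ to sign vectors. This changes $a^Tb$ by at most $\delta$ and produces an odd integer. So $(a^Tb)^2\ge(1-\delta)^2\ge1-\xi$.

We have $n/\|a\|^2\ge1+(n-\|a\|^2)/n$, and the same holds for $b$. Since $r^2(1+r)\ge1+1/r$, it now suffices to prove
$$
\kappa\left(r^3+r^2+\Big(1+\frac1r\Big)\Big(1+\frac\zeta n\Big)\right)\;\ge\;(r^2+1)\left(1-\frac{1-\zeta}{n^2}\right).
$$
Both sides are affine in $\zeta$, so we check $\zeta=0$ and $\zeta=1$. With $z=r-1$, let
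$$
h\;=\;r^3-r^2-1+\tfrac1r\;=\;z^2\left(r+1+\tfrac1r\right)\;\ge\;3z^2.
$$
For $\zeta=0$ the inequality says that $h\ge0$. For $\zeta=1$ it says that
$$
nh+1+\tfrac1r-\tfrac{2n}{n^2-1}(r^2+1)\;\ge\;0.
$$
Using $n\ge3$ and $1/r\ge1-z$, we bound the left side from below by
\[
9z^2+2-z-\tfrac34(z^2+2z+2)\;=\;\tfrac{33}4z^2-\tfrac52z+\tfrac12\;>\;0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trace}]
The set $C_n$ is convex and invariant under conjugation by signed permutation matrices. Averaging over this group shows that $S\in C_n$ implies $\frac1n\tr(S)I_n\in C_n$. So the second statement follows from the first. For even $n$, the first statement is Theorem~\ref{th:sign} with $S_0=tI_{n/2}$.

Let $n$ be odd. Example~\ref{ex:edge} with $\eps^T\eps'=1$ gives $\varphi(I_n)\le4n/(n^2-1)=1/t_n$. For the reverse inequality, take a test triple as in Lemma~\ref{lem:normal} and put
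$$
d_j=2t_n\|y_j\|^2-\beta_j^2,\qquad\theta_j=\|c_j\|^2/n.
$$
We must show that $\sum_jd_j\ge0$. Note that $\sum_j\theta_j=1$ and $2t_n/n=\kappa\ge4/9$. By \eqref{eq:cs}, $d_j\ge\beta_j^2(\kappa/\theta_j-1)$ whenever $\beta_j\neq0$. Call an index $j$ \emph{large} if $\theta_j>\kappa$. There are at most two large indices, and all other indices have $d_j\ge0$.

Suppose first that no $j\ge3$ is large. Put $r=\beta/\gamma$. By \eqref{eq:entries}, the vectors $a=\sqrt{1+r}\,c_1$ and $b=\sqrt{1+1/r}\,c_2$ lie in $[-1,1]^n$. Let $\vartheta$ be the angle between them. Since $c_2^Ty_1=c_1^Ty_2=0$, we have
$$
\beta_j^2\;\le\;\|y_j\|^2\|c_j\|^2\sin^2\vartheta\;\le\;\|y_j\|^2\|c_j\|^2\left(1-\frac{(a^Tb)^2}{n^2}\right)\qquad(j=1,2).
$$
Lemma~\ref{lem:parity} now gives $2t_n(\|y_1\|^2+\|y_2\|^2)\ge\beta^2+\gamma^2$, that is, $d_1+d_2\ge0$.

Suppose next that some index other than $1$ and $2$ is large. We claim that every large index $j$ has $d_j\ge-\frac59\gamma^2$. If $|\beta_j|\le\gamma$, this follows from $\theta_j\le1$. Otherwise $\beta_j=z\gamma$ with $z>1$, and \eqref{eq:entries} gives $\frac49<\theta_j\le\frac1{1+z}<\frac12$. Then $z<\frac54$ and $d_j\ge-\frac{25}{16}\cdot\frac19\gamma^2$, which proves the claim.

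If exactly one index is large, then some $k\in\{1,2\}$ has $\theta_k<(1-\kappa)/2\le5/18$, and hence $d_k\ge\frac35\gamma^2$. If two indices are large, then some $k\in\{1,2\}$ has $\theta_k<1-2\kappa\le1/9$, and hence $d_k\ge3\gamma^2$. In both cases $\sum_jd_j>0$.
\end{proof}

\subsection{The probability of convexity}

\begin{thm}\label{th:prob}
Let $X_1,\dots,X_N$ be independent centered Gaussian vectors whose covariance is a correlation matrix $\Sigma^*\in\S^n_+$, where $N\ge n$. Put $S_N=\frac1N\sum_kX_kX_k^T$ and $p_N=\mathbb P(S_N\in C_n)$.
\begin{enumerate}
\item[(a)] If $n\le3$ and $\Sigma^*\succ t_nI_n$, in particular if $\Sigma^*=I_n$, then $p_N\to1$ as $N\to\infty$.
\item[(b)] If $n=4$, then $p_N\to1/14$ for $\Sigma^*=I_4$, and $p_N\to0$ for every other $\Sigma^*$.
\item[(c)] If $n\ge5$, then $C_n$ contains no correlation matrix, and for every $\Sigma^*$
$$
p_N\;\le\;\exp\left(-\tfrac N2(t_n-1-\log t_n)\right).
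$$
\end{enumerate}
\end{thm}

\begin{proof}
In (a) we have $\varphi(\Sigma^*)>1$, and $\varphi(S_N)\to\varphi(\Sigma^*)$ almost surely.

In (c) we have $t_n>1$, and $S\in C_n$ forces $\tr(S)/n\ge t_n$. The variable $\tr(S_N)/n$ is a convex combination of variables with distribution $\chi^2_N/N$. By Jensen's inequality its moment generating function is at most that of $\chi^2_N/N$. The stated estimate is then the Chernoff bound.

For (b), we first find the matrices $P\in\cP$ that attain $\varphi(I_4)=1$. By Remark~\ref{rem:equality} we have $\beta=\gamma$ and $\|c_1\|^2=\|c_2\|^2=2$. By \eqref{eq:entries}, $\eps=\sqrt2c_1$ and $\eps'=\sqrt2c_2$ are sign vectors. The other columns of $V$ vanish, so $\beta_j=0$ and $y_j=0$ for $j\ge3$. Equality in \eqref{eq:cs} gives $y_1=\eps/4$ and $y_2=-\eps'/4$, and (iii) gives $\eps^T\eps'=0$. Conversely, every orthogonal pair occurs, by Example~\ref{ex:edge}. So the minimizers are the matrices $(\eps\eps^T+\eps'\eps'^T)/16$ with $\eps^T\eps'=0$. They give the twelve linear forms
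\begin{equation}\label{eq:twelve}
2\ip HP\;=\;\tfrac14\big(\tr(H)\pm2H_{ij}\pm2H_{kl}\big),\qquad\{i,j,k,l\}=\{1,2,3,4\}.
\end{equation}
Taking $H=\Sigma^*$ shows that $\varphi(\Sigma^*)<1$ unless $\Sigma^*=I_4$. This proves the second claim in (b).

Let $\Sigma^*=I_4$. For $S$ near $I_4$, the minimum defining $\varphi(S)$ is attained in a fixed compact subset of $\cP$. By Danskin's theorem, $\varphi(I_4+H)=1+m(H)+o(\|H\|)$, where $m$ is the minimum of the forms \eqref{eq:twelve}. The matrix $\sqrt N(S_N-I_4)$ converges in distribution to a symmetric matrix $H$ with independent entries $H_{ii}\sim N(0,2)$ and $H_{ij}\sim N(0,1)$ for $i<j$. The variable $g_0=\tr(H)/\sqrt8$ and the six variables $g_1,\dots,g_6$ of the form $(H_{ij}\pm H_{kl})/\sqrt2$ are independent and standard normal. In these terms
$$
m(H)\;=\;\tfrac1{\sqrt2}\Big(g_0-\max_{1\le j\le6}|g_j|\Big).
$$
Hence $p_N$ converges to the probability that $g_0$ is positive and has the largest absolute value among the seven variables. This probability is $\frac12\cdot\frac17$.
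\end{proof}

Theorem~\ref{th:prob} concerns convexity on the whole model. It does not assert that there are several local optima, and it is consistent with the guarantees for hill climbing in \cite{ZUR}.

\section{Complexity of the cone}\label{sec:complexity}

\subsection{Deciding convexity}

\begin{thm}\label{th:hard}
Given $n$ and a rational $S\in\S^n_+$, it is coNP-hard to decide whether $S\in C_n$. It is NP-hard to approximate $\min\{t:tS\in C_n\}$ within any constant factor smaller than $\pi/2$. Both statements hold already for $S=S_0\oplus S_0$. For such matrices, every constant factor larger than $\pi/2$ can be achieved in polynomial time.
\end{thm}

\begin{proof}
Write $W_0=S_0^{-1}$. By Theorem~\ref{th:sign}, the minimum equals $\mu(W_0)/2$. Let $L$ be the Laplacian of a graph on $m$ vertices whose maximum cut has size $c$, and let $k\ge1$. Then $\mu(L+I_m)=4c+m$. With $W_0=2(L+I_m)/(4k+m)$, we get $S\in C_{2m}$ if and only if $c\le k$. This proves the first claim.

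Bri\"et, Regev and Saket \cite[Theorem~1.3]{BRS} proved that it is NP-hard to approximate $\mu(A)$ for PSD matrices $A$ within any constant factor smaller than $\pi/2$; they state this for $\sqrt{\mu(A)}$. Given $A\ne0$ of size $m$, take $W_0=A+\delta\tr(A)I_m/m$ with a small rational $\delta>0$. Since $\tr(A)\le\mu(A)$, we have $\mu(A)\le\mu(W_0)\le(1+\delta)\mu(A)$, and the second claim follows. The last claim holds because the semidefinite relaxation of $\mu(W_0)$ exceeds it by a factor of at most $\pi/2$ \cite{Nes}.
\end{proof}

\subsection{Semidefinite representations}

A \emph{spectrahedral shadow of size $k$} is a set of the form $\{x:\ A(x,y)\succeq0\text{ for some }y\}$, where $A$ is an affine map into $\S^k$. Spectrahedral shadows are preserved by affine images and preimages, finite intersections, closures, and passing to the dual cone; see \cite{NP}.

\begin{thm}\label{th:shadow}
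For $n\ge20$, the convexity cone $C_n$ is not a spectrahedral shadow.
\end{thm}

The slice used in Theorem~\ref{th:hard} cannot prove this, since it is cut out by the finitely many conditions $2S_0\succeq\sigma\sigma^T$. We use data that are nearly singular in the direction $(1,1,1,0,\dots,0)$. For these data the strongest inequalities come from a continuous family of planar configurations.

We first show that shadows of bounded size are stable under limits. The argument is the one behind the lower semicontinuity of positive semidefinite rank \cite{FGPRT}, with a rescaling in the spirit of \cite{BDP}.

\begin{lemma}\label{lem:limit}
If nonempty compact spectrahedral shadows $Q_1,Q_2,\dots$ of size at most $k$ converge in the Hausdorff metric to a compact set $Q$, then $Q$ is a spectrahedral shadow.
\end{lemma}

\begin{proof}
Choose a dense sequence $x_1,x_2,\dots$ in $Q$ and affine functions $\ell_1,\ell_2,\dots$ such that $Q=\{x:\ell_j(x)\ge0\text{ for all }j\}$. Choose $x_i^s\in Q_s$ and affine functions $\ell_j^s$, nonnegative on $Q_s$, with $x_i^s\to x_i$ and $\ell_j^s\to\ell_j$ as $s\to\infty$. By semidefinite duality, in the form of the factorization theorem \cite{GPT}, there are PSD matrices of size at most $k+1$ with
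$$
\ell_j^s(x_i^s)\;=\;\ip{A_i^s}{L_j^s}\qquad(i,j\le s).
$$
Compress these matrices to the sum of the ranges of $A_1^s,\dots,A_s^s$. After a congruence on the $A_i^s$ and the dual congruence on the $L_j^s$, we may assume that the identity maximizes the determinant over $\conv\{A_1^s,\dots,A_s^s\}$. First order optimality gives $\tr(A_i^s)\le k+1$. Since the identity lies in this convex hull, we also have $\tr(L_j^s)\le\max_{Q_s}\ell_j^s$.

Pad the matrices with zeros to size $k+1$. A diagonal subsequence gives PSD limits with $\ell_j(x_i)=\ip{A_i}{L_j}$ for all $i,j$. The set
$$
Q'=\{x:\ \text{there is }A\succeq0\text{ with }\ell_j(x)=\ip A{L_j}\text{ for all }j\}
$$
is a spectrahedral shadow, because the equations define an affine subspace of pairs $(x,A)$. It lies in $Q$ and contains every $x_i$. So its closure is $Q$.
\end{proof}

Fix $n\ge20$. Let $\Omega=\diag(\omega_1,\dots,\omega_n)$, where $\omega_i=1$ for $i\le18$ and $\omega_i=8$ otherwise, and let $\omega=\tr(\Omega)$. For $s\ge1$ put
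$$
u=\tfrac1{\sqrt3}(1,1,1,0,\dots,0)^T,\qquad T_s=s^{-1/2}uu^T+s\,\Omega^{-1/2}(I_n-uu^T).
$$
Since $\Omega u=u$, the matrix $T_s$ is symmetric. Let $\cP_\infty$ be the set of all limits of sequences $T_sP_sT_s$ with $P_s\in\cP$, taken along any sequence $s\to\infty$.

Let $\cX$ be the set of Gram matrices of unit vectors $v_1,\dots,v_n\in\RR^2$ with $v_1+v_2+v_3=0$. Let $\cX_0\subseteq\cX$ be the subset where in addition $\sum_i\omega_iv_iv_i^T=\frac\omega2I_2$. Finally, put
$$
\eta_0=(3\sqrt\omega)^{-1/3},\qquad\lambda=\eta_0/\sqrt\omega,\qquad\Phi(X)=2\eta_0^2\,uu^T+\lambda^2\,\Omega^{1/2}X\Omega^{1/2}.
$$
The map $\Phi$ is an affine bijection of $\S^n$, and $\tr\Phi(X)=3\eta_0^2$ for $X\in\cX$.

\begin{lemma}\label{lem:degenerate}
\begin{enumerate}
\item[(a)] Every $P\in\cP_\infty$ has $\tr(P)\ge3\eta_0^2$. If equality holds, then $P\in\Phi(\cX)$.
\item[(b)] For every $X\in\cX_0$ there are $P_s\in\cP$, for all $s\ge1$, such that $T_sP_sT_s\to\Phi(X)$.
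\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(V,B,Y)$ be test triples, depending on $s$, with $T_sYY^TT_s\to P$. Write
$$
Y=s^{1/2}u\alpha^T+s^{-1}Z,\qquad Z^Tu=0,
$$
and let $z_k$ be the columns of $Z$. The two terms of $T_sY=u\alpha^T+\Omega^{-1/2}Z$ are orthogonal, so $\alpha$ and $Z$ are bounded. Condition (iii) reads
\begin{equation}\label{eq:expand}
B_{jk}\;=\;s^{1/2}(c_j^Tu)\,\alpha_k+s^{-1}c_j^Tz_k.
\end{equation}
Thus $B$ is within $O(1/s)$ of a matrix of rank at most one. After permuting columns and changing the sign of $(B,Y)$, we have $\beta_1\to1$, and the numbers $\gamma_j=-s\beta_j$ are bounded for $j\ge2$. Put $x=s^{1/2}c_1$. Condition (ii) gives
\begin{equation}\label{eq:null}
\beta_1x_i^2\;=\;\sum_{j\ge2}\gamma_jV_{ij}^2,
\end{equation}
so $x$ is bounded too. Pass to a subsequence along which $\alpha$, $Z$, $V$, $x$ and the $\gamma_j$ converge.

The entry $(1,1)$ of \eqref{eq:expand} gives $(x^Tu)\alpha_1\to1$, so both factors stay away from zero. For $j,k\ge2$, the entries $(j,1)$ and $(1,k)$ then give $c_j^Tu=O(s^{-3/2})$ and $\alpha_k=O(s^{-3/2})$. Consequently $sB_{jk}-c_j^Tz_k\to0$.

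From now on all symbols denote their limits. Let $V'$ and $Z'$ be $V$ and $Z$ without their first columns, and let $\Gamma=\diag(\gamma_2,\dots,\gamma_n)$. The rows $v_i$ of $V'$ are unit vectors, and the relations above give
$$
v_1+v_2+v_3=0,\qquad\Gamma=-V'^TZ',\qquad x_i^2=v_i^T\Gamma v_i,\qquad(x^Tu)\alpha_1=1.
$$
Three unit vectors with sum zero form an equilateral triangle. Hence $\sum_{i\le3}v_iv_i^T=\frac32\Pi$, where $\Pi$ is the orthogonal projection onto their plane. With $\eta=\|\Omega^{-1/2}Z'\|$, we obtain
$$
\alpha_1^{-2}\;\le\;x_1^2+x_2^2+x_3^2\;=\;\tfrac32\tr(\Pi\Gamma)\;=\;-\tfrac32\ip{\Omega^{1/2}V'\Pi}{\Omega^{-1/2}Z'}\;\le\;\tfrac32\sqrt\omega\,\eta.
$$
Therefore $\eta>0$ and
$$
\tr(P)\;=\;\alpha_1^2+\|\Omega^{-1/2}z_1\|^2+\eta^2\;\ge\;\frac{2\eta_0^3}\eta+\eta^2\;\ge\;3\eta_0^2.
$$
Equality forces $z_1=0$, $\eta=\eta_0$, $\alpha_1^2=2\eta_0^2$, $V'\Pi=V'$ and $\Omega^{-1/2}Z'=-\lambda\Omega^{1/2}V'$. Then all $v_i$ lie in one plane, and $P=\Phi(V'V'^T)\in\Phi(\cX)$.

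(b) Write $X=V'V'^T$ with $V'\in\RR^{n\times2}$, $V'^Tu=0$ and $V'^T\Omega V'=\frac\omega2I_2$. Put $\gamma=\lambda\omega/2$ and $p=\gamma/(s+\gamma)$. With $\mathbf 1$ the vector of ones, define
$$
V=\big(\sqrt p\,\mathbf 1,\ \sqrt{1-p}\,V'\big),\qquad B=\diag(1,-\gamma/s,-\gamma/s),
$$
$$
Y=\left(\frac u{\sqrt{3p}},\ -\frac{\lambda}{s\sqrt{1-p}}\Big(I_n-\frac{u\mathbf 1^T}{\sqrt3}\Big)\Omega V'\right).
$$
The diagonal entries of $VBV^T$ equal $p-(1-p)\gamma/s=0$. Using $\mathbf 1^Tu=\sqrt3$, we check that $V^TY=B$. So we get a test triple after dividing $B$ and $Y$ by $\|B\|$, which tends to $1$. Finally,
$$
T_sY\;\to\;\big(u/\sqrt{3\gamma},\ -\lambda\Omega^{1/2}V'\big),
$$
and $1/(3\gamma)=2\eta_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shadow}]
Suppose that $C_n$ is a spectrahedral shadow. Then so is the closed convex set
$$
D\;=\;\{P\in\S^n:\ 2\ip SP\ge1\text{ for all }S\in C_n\},
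$$
which is an affine section of the dual cone of $C_n\times\{1\}$. We claim that $D$ is the closure of $\conv(\cP)+\{R:R\succeq0\}$. It contains this closure by Proposition~\ref{prop:tests}. A point $P_0$ outside the closure is strictly separated from it by a PSD matrix $S$, which we may perturb to be positive definite. Then $2\ip S{P_0}<\varphi(S)$. Since $S/\varphi(S)\in C_n$, we get $P_0\notin D$.

For large integers $s$, the sets
$$
Q_s\;=\;\{T_sPT_s:P\in D\}\cap\{P:\tr(P)\le3\eta_0^2+1\}
$$
are compact, uniformly bounded spectrahedral shadows of bounded size. They are nonempty by Lemma~\ref{lem:degenerate}(b). By the Blaschke selection theorem, a subsequence converges to a compact set $Q$. It is a spectrahedral shadow by Lemma~\ref{lem:limit}, and it contains $\Phi(\cX_0)$.

By Carath\'eodory's theorem, each point of $Q$ is a limit of matrices $\sum_ia_{i,s}T_sP_{i,s}T_s+R_s$. Here the number of terms is fixed, the $a_{i,s}$ are convex weights, $P_{i,s}\in\cP$ and $R_s\succeq0$. All summands are PSD, so they are bounded. Pass to a subsequence along which the summands and weights converge, and absorb into $R_s$ the summands whose weights tend to zero. This shows that each point of $Q$ is an element of $\conv(\cP_\infty)$ plus a PSD matrix. By Lemma~\ref{lem:degenerate}(a), the spectrahedral shadow
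$$
F\;=\;\Phi^{-1}\big(\{P\in Q:\tr(P)=3\eta_0^2\}\big)\qquad\text{satisfies}\qquad\cX_0\subseteq F\subseteq\conv(\cX).
$$

Every choice of unit vectors $v_1,\dots,v_{18}\in\RR^2$ with $v_1+v_2+v_3=0$ extends to a configuration in $\cX_0$. Indeed, in complex notation the extra condition is $\sum_i\omega_iv_i^2=0$. The first three terms cancel, and the next fifteen have a sum of modulus at most $15$. The remaining $n-18\ge2$ terms can add up to any number of modulus at most $16$.

It remains to extract the copositive cone from $F$. For a configuration in $\cX$, the vectors $e=v_1$ and $f=(v_2-v_3)/\sqrt3$ form an orthonormal basis of $\RR^2$. Write $v_{3+i}=a_ie+b_if$ for $i=1,\dots,5$. The expressions
$$
\psi(X)=\sum_{i=1}^5\big\|\sqrt2(v_{3+i}-e)-v_{8+i}-v_{13+i}\big\|^2,\qquad
\pi(X)=\big((v_{3+i}-f)^T(v_{3+j}-f)\big)_{i,j=1}^5
$$
are linear in the Gram matrix $X$, and so they define linear maps on $\S^n$. On $\cX$ we have $\psi\ge0$ and
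$$
\pi(X)\;=\;aa^T+(\mathbf 1-b)(\mathbf 1-b)^T.
$$
The vector $\sqrt2(v_{3+i}-e)$ has squared norm $4-4a_i$. So it is a sum of two unit vectors if and only if $a_i\ge0$.

Consider the spectrahedral shadow $F'=\pi(\{X\in F:\psi(X)=0\})$. Since $F\subseteq\conv(\cX)$, every element of $F'$ is a sum of matrices $ww^T$ with $w\ge0$. Conversely, given $w\in\RR^5$ with $w\ge0$ and a small $\delta>0$, take $a=\delta w$ and $b_i=\sqrt{1-a_i^2}$. These vectors extend to a configuration in $\cX_0$ with $\psi=0$. So $F'$ contains matrices $\delta^2ww^T+O(\delta^4)$. It follows that the dual cone of $F'$ is
$$
\{A\in\S^5:\ w^TAw\ge0\text{ for all }w\ge0\}.
$$
This is the cone of $5\times5$ copositive matrices, which by \cite{BKT} is not a spectrahedral shadow. We have reached a contradiction.
\end{proof}

\section{One-dimensional models}\label{sec:onedim}

Let $M$ be the correlation model with $\cL={\rm span}\{U\}$, where $0\ne U\in\S^n_0$. Let $u_i$ be the eigenvalues of $U$, with orthonormal eigenvectors $q_i$. The matrix $I_n+\rho U$ has eigenvalues $\lambda_i=1+\rho u_i$, and it lies in $M$ when they are all positive. The equicorrelation model $E_n$ has $U=\mathbf 1\mathbf 1^T-I_n$. For $S=tI_n$, the bound for $E_n$ in \cite[Section~5.3]{AZ} requires $t\ge n/2$.

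\begin{thm}\label{th:onedim}
A matrix $S\in\S^n_+$ lies in $C(M)$ if and only if
\begin{equation}\label{eq:onedim}
\sum_{i=1}^nu_i^2\,\frac{2q_i^TSq_i-\lambda_i}{\lambda_i^3}\;\ge\;0\qquad\text{whenever }I_n+\rho U\in M.
\end{equation}
The set $C(M)$ is a spectrahedral shadow, and it contains $tI_n$ whenever $27t^2(2t-1)\ge n$. This bound is asymptotically sharp: the least $t$ with $tI_n\in C(E_n)$ is $(1+o(1))(n/54)^{1/3}$.
\end{thm}

\begin{proof}
The sum in \eqref{eq:onedim} is \eqref{eq:hess} in the basis $q_i$. After clearing denominators, the condition says that a univariate polynomial, whose coefficients are affine in $S$, is nonnegative on an interval. By the Markov--Luk\'acs theorem this is a sum of squares condition, so $C(M)$ is a spectrahedral shadow.

Let $S=tI_n$ with $27t^2(2t-1)\ge n$, so that $t>1/2$. By continuity it suffices to check \eqref{eq:onedim} for $\rho\ne0$. The function $(2t-\lambda)/\lambda^3$ is at least $2t-1$ for $0<\lambda\le1$, and its minimum over $\lambda>0$ is $-1/(27t^2)$. Since $\tr(U)=0$, we have
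$$
\Lambda\;:=\;\sum_{\lambda_i>1}(\lambda_i-1)\;=\;\sum_{\lambda_i<1}(1-\lambda_i).
$$
The squares of the terms add up to at most $\Lambda^2$ in the first sum, and to at least $\Lambda^2/n$ in the second. Hence $\rho^2$ times the sum in \eqref{eq:onedim} equals
$$
\sum_i(\lambda_i-1)^2\,\frac{2t-\lambda_i}{\lambda_i^3}\;\ge\;\Lambda^2\left(\frac{2t-1}n-\frac1{27t^2}\right)\;\ge\;0.
$$

For $E_n$, let $t=cn^{1/3}$ with $c>0$ fixed, and take $\rho=(3t-1)/(n-1)$. One eigenvalue of $I_n+\rho U$ is $3t$, and the others equal $1-\rho\to1$. The sum in \eqref{eq:onedim} is
$$
(n-1)\,n^{1/3}\left(2c-\frac1{27c^2}+o(1)\right),
$$
which is negative for large $n$ if $54c^3<1$.
\end{proof}

\section{Further remarks and open questions}\label{sec:further}

\paragraph{Two parameters attain the threshold}
The contrast between Theorems~\ref{th:trace} and~\ref{th:onedim} appears already in dimension two. For $n\ge3$, split the variables into groups of sizes $k=\lfloor n/2\rfloor$ and $n-k$. Consider the model with correlation $\rho$ within the groups and $\rho'$ between them. At $\rho'=0$ and $S=tI_n$, formula \eqref{eq:hess} shows that the second derivative in $\rho'$ is a positive multiple of
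$$
\frac t{1+(k-1)\rho}+\frac t{1+(n-k-1)\rho}-1.
$$
Letting $\rho\to1$, we see that convexity requires $t\ge k(n-k)/n=t_n$. So this model has the same threshold as the unrestricted one.

\paragraph{Models with a nonempty cone}
Am\'endola and Zwiernik noted that bounded models have nonempty convexity cones. The converse, which they asked about, has a short proof.

\begin{prop}
A nonempty affine model $M$ has $C(M)\ne\emptyset$ if and only if it is bounded.
\end{prop}

\begin{proof}
If $M$ is bounded, then $2tI_n\succ\Sigma$ on $M$ for large $t$, and \cite[Proposition~3.1]{ZUR} applies. If $M$ is unbounded, then it contains a ray $\Sigma+\rho U$, $\rho\ge0$, because it is convex and relatively open. The matrix $U\neq0$ is PSD. Along this ray the loss is ${\rm rank}(U)\log\rho+O(1)$ as $\rho\to\infty$. A convex function on a half-line that grows sublinearly is nonincreasing, so the loss is not convex for any $S$.
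\end{proof}

\paragraph{Small dimensions}
The cone $C_2$ is a spectrahedral shadow by Theorem~\ref{th:onedim}. We did not optimize the bound $20$ in Theorem~\ref{th:shadow}, and the cases $3\le n\le19$ remain open. It would also be useful to know the algebraic boundary of $C_3$, since $n=3$ is the last dimension in which the cone contains an open set of correlation matrices.

\paragraph{Approximating the cone}
Theorem~\ref{th:hard} identifies $\pi/2$ as the approximation threshold for matrices $S_0\oplus S_0$. For general $S$ it gives only the lower bound. We do not know whether $\varphi(S)$ can always be approximated in polynomial time within a factor arbitrarily close to $\pi/2$.

\end{document}
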